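# Sharp Width Threshold and Duration of the Slow Phase in Neural Network Training on High-Dimensional Subspace Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how long gradient descent needs to make the hidden weights of a ReLU classifier surround the origin. Long, Yin and Xin used this geometric condition to define the end of the slow phase of training, for $n$ classes lying in orthogonal subspaces. We consider centrally symmetric data of dimension $d\to\infty$ and $\alpha d$ neurons per class. Random weights satisfy the condition when $\alpha>2$. We show that training lowers this threshold to an explicit constant $\alpha_n\in(1,2)$, with $\alpha_2\approx1.643$. For $\alpha_n<\alpha<2$ we find the exact asymptotic length of the slow phase, which diverges at $\alpha_n$ with critical exponent $1/\pi$. For $\alpha<\alpha_n$ the slow phase lasts for a time at least exponential in $d$. No bound on the weights is assumed.

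## 1. Introduction

Long, Yin and Xin [1] studied two-layer ReLU networks trained with the population hinge loss on classes lying in orthogonal subspaces. They divided training into a slow and a fast phase by a geometric condition (GC): the origin is interior to the convex hull of the directions of the neurons that vote for a given class. Assuming bounded weights, they bounded the length of the slow phase by a quantity exponential in the dimension $d$ of the class.

GC requires at least $d+1$ neurons. By Wendel's formula [2], which also appears in [1, Remark 3], random weights satisfy it once there are somewhat more than $2d$. Between these two widths GC is possible, but training has to produce it. We ask at which widths training does so, and how long it takes.

The answer comes from an approximate conservation law. To leading order, gradient descent translates the neurons of each class rigidly and moves the $n$ centroids to their common average. This divides the variance of each centroid by $n$, which produces GC at some widths below $2d$. The common average itself barely moves for an exponentially long time. At smaller widths, therefore, the slow phase persists.

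### 1.1 Prior Works and Our Contributions

To our knowledge, the conditional upper bound in [1, Proposition 3] is the only published estimate of the transition time. Hu, Xiao, Adlam and Pennington [3] showed that the outputs of a network of width at least $d^{1+\varepsilon}$, trained with the square loss, follow an affine model. Their approximation holds for about $\log d$ relaxation times of that model. Our limit on bounded time intervals is in the same spirit, and uses the near convexity of wide networks [4, 5]. Pellegrini and Biroli [6] solved mean-field hinge loss dynamics for linearly separable data. Martin, Bach and Biroli [7] treated width proportional to dimension for quadratic activations. None of these four lines of work concerns the convex hull of the weights.

On the geometric side, Kabluchko and Zaporozhets [8] gave exact formulas for the intrinsic volumes of the cones that arise below. Our threshold computation for a fixed Gaussian matrix is an application of Gordon's inequality [9] in the manner of [10, 11]. Our variance estimate uses the $L^2$ method based on Bochner's formula [12, 13]. Concentration of Gaussian sign vectors without conditioning is studied in [14].

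Our main contributions are:

- We find the sharp width threshold $\alpha_n$ for gradient descent to reach GC in subexponential time. It depends only on the number of classes.
- We compute the transition time above the threshold and prove an exponential lower bound below it.
- We approximate the weight matrix in operator norm by an explicit formula, valid for exponentially many iterations.
- We prove that the input and its activation pattern have bounded covariance on the set where the hinge loss is active, even if that set is exponentially rare. This is the main technical step.

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 collects preliminaries. Section 5 proves the gradient estimate on rare events, and Section 6 analyzes the iteration.

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\odot$ for the entrywise product. The ReLU is $\sigma=\max(\cdot,0)$. The standard normal distribution function is $\Phi$, and $\psi(s)=s\Phi(s)+\Phi'(s)$ is the mean of $\sigma(N(s,1))$. "With high probability" (w.h.p.) means with probability tending to one over the initialization. Positive constants $C,c$ do not depend on $d$ and may change between lines. We use the standard Gaussian and spherical concentration inequalities [15].

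## 2. Problem Setup

We use the bias-free model of [1]. There are $n\ge2$ equally likely classes, supported on mutually orthogonal subspaces $V_1,\dots,V_n$. The $N=nk$ neurons are divided into groups $J_1,\dots,J_n$ of size $k$. The outputs are
$$f_i(x)=\sum_{j=1}^N v_{i,j}\,\sigma(\langle w_j,x\rangle),\qquad v_{i,j}=\begin{cases}v,&j\in J_i,\\-v,&j\notin J_i,\end{cases}$$
with $v>0$. The hidden weights start with independent $N(0,\omega^2)$ entries. They follow gradient descent with step $\eta$ on
$$l=\frac1n\sum_i l_i,\qquad l_i=\sum_{r\ne i}\mathbb E_{x\sim\text{class }i}\,\sigma(1-f_i+f_r).$$

The loss $l_i$ depends only on the components of the weights in $V_i$, so these components evolve separately [1, Lemma 4.1]. We consider class 1, identify $V_1$ with $\mathbb R^d$, and let $W^t\in\mathbb R^{d\times N}$ be the corresponding weights.

We say that **GC holds at time $t$** if no closed hemisphere contains all the directions $w_j^t/|w_j^t|$, $j\in J_1$. This is equivalent to the convex hull formulation. The **transition time** $T$ is the first such $t$.

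**Assumption 1.** There are constants $0<m<M$ and $\Lambda\geq1$ such that the density $p$ of class 1 satisfies:

1. **(Boundedness of data)** $p$ vanishes outside the annulus $m\le|x|\le M$.
2. **(Boundedness of p.d.f.)** $\sup p\le\Lambda\inf p$ on this annulus.
3. **(Symmetry)** $p(-x)=p(x)$.

The first two conditions are those of [1], with constants independent of $d$. The third is additional.

**Assumption 2.** The number $n$ is fixed, $d\to\infty$, $k/d\to\alpha\in(0,\infty)$, and
$$\kappa:=\frac1{2v\omega M\sqrt k}\to\kappa_0\in[0,\infty),\qquad h:=\frac{2\eta vM\sqrt k}{n\omega d}\to0 .$$

Fixed $v,\omega,\eta$, as in the synthetic experiments of [1], give $\kappa_0=0$ and $h\asymp d^{-1/2}$. The scaling $\omega\asymp d^{-1/2}$ with fixed $v$ and $\eta\to0$ is also covered.

We rescale by $U=[u_1,\dots,u_N]=W/(\omega\sqrt d)$ and $y=\sqrt d\,x/M$. Let $e_i=k^{-1/2}\mathbf 1_{J_i}\in\mathbb R^N$. From now on $r$ ranges over $2,\dots,n$, and
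$$a_r=e_1-e_r,\qquad g_r(U;y)=\langle a_r,\sigma(U^\top y)\rangle .$$
Then $f_1-f_r=g_r/\kappa$, the entries of $U^0$ are $N(0,1/d)$, and
$$U^{t+1}=U^t-h\nabla\ell(U^t),\qquad \ell(U)=\sum_r\mathbb E\,\sigma(\kappa-g_r(U;y)).\tag{1}$$
Put $A_r=\{y:g_r(U;y)<\kappa\}$ and $P(U)=\sum_r\mathbb P(A_r)$. The classification error on class 1 is at most $P(U)$.

## 3. Main Results

Let $Q=\sum_ra_ra_r^\top$, and let $\Pi$ be the orthogonal projection onto its range. Define $\mu(\tau)$ and $\zeta(\tau)$ by $\mu(0)=\zeta(0)=0$ and
$$\mu'=\frac n{2\pi}\Phi(z),\qquad \zeta'=\frac{\Phi'(z)}{4b},\qquad z=\frac{\kappa_0-\mu}{b},\tag{2}$$
where $b>0$ is given by
$$4b^2=2-\frac4\pi+\frac n{n-1}e^{-2n\zeta}+\frac{n-2}{n-1}e^{-2\zeta}.$$
Assumptions 1 and 2 are in force throughout.

**Theorem 3.1.** *For every $\delta>0$ there is $c>0$ such that w.h.p., for all $t$ with $ht\le e^{cd}$,*
$$\big\|U^t-U^0e^{-\zeta(ht)Q}\big\|\le\delta\qquad\text{and}\qquad h\sum_{s<t}P(U^s)\le C\sqrt{\log(2+ht)} .$$

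*Proof of Theorem 3.1.* We may assume $\delta$ is small. The second bound is part of Proposition 4. By Lemma 4.3, we can choose $\tau_0$ so that $\|e^{-\zeta(\tau)Q}-(I-\Pi)\|\le\delta$ for $\tau\ge\tau_0$. Proposition 3 proves the first bound up to $t_0=\lceil\tau_0/h\rceil$. Since $\|U^0\|\le C$ w.h.p., it also gives $\|U^{t_0}\Pi\|_F\le C\delta$. For $t_0\le t\le e^{cd}/h$, Proposition 4 then yields
$$\|U^t-U^0(I-\Pi)\|\le\|(U^t-U^0)(I-\Pi)\|+\|U^t\Pi\|_F\le C\sqrt\delta .$$
The constant $C$ does not depend on $\delta$, so renaming $\delta$ finishes the proof. ∎

For $\theta\in(0,1]$ define
$$\alpha^*(\theta)=\frac1{\Phi(s)},\qquad\text{where } s\ge0 \text{ solves }\ \frac{\psi(-s)}{\psi(s)}=\theta^2 .\tag{3}$$
The ratio in (3) decreases from 1 to 0 with negative derivative. So $\alpha^*$ is smooth with positive derivative, and $\alpha^*(1)=2$. Set
$$\theta(\tau)^2=\frac1n+\frac{n-1}ne^{-2n\zeta(\tau)},\qquad \alpha_n=\alpha^*(n^{-1/2}).$$
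In other words,
$$\alpha_n=1/\Phi(s_n),\qquad\text{where }\ \psi(s_n)=n\,\psi(-s_n).$$
For example, $\alpha_2\approx1.643$, $\alpha_3\approx1.495$ and $\alpha_{10}\approx1.225$.

**Theorem 3.2.** *The transition time has three regimes.*

1. *If $\alpha>2$, there is $c>0$ such that w.h.p. GC holds whenever $ht\le e^{cd}$. In particular $T=0$.*
2. *If $\alpha_n<\alpha\le2$, then $hT\to\tau_\alpha$ in probability, where $\tau_\alpha$ is the unique solution of $\alpha^*(\theta(\tau))=\alpha$. For each $\delta>0$ there is $c>0$ such that w.h.p. GC holds whenever $\tau_\alpha+\delta\le ht\le e^{cd}$. Moreover,*
$$\tau_\alpha=(\alpha-\alpha_n)^{-1/\pi+o(1)}\qquad\text{as }\alpha\downarrow\alpha_n .$$
3. *If $\alpha<\alpha_n$, there is $c>0$ such that w.h.p. $hT>e^{cd}$.*

*Proof of Theorem 3.2.* By Lemma 4.3, $\alpha^*(\theta(\tau))$ decreases continuously and strictly from $2$ to $\alpha_n$ on $[0,\infty]$. Let $Y(\tau)$ consist of the columns of $U^0e^{-\zeta(\tau)Q}$ indexed by $J_1$. Its rows are independent centered Gaussian vectors. By the same lemma, their covariance is
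$$d^{-1}\big(I-(1-\theta(\tau)^2)\mathbf 1\mathbf 1^\top/k\big).$$

Let $\mathcal I\subset[0,\infty]$ be a closed interval on which $\alpha-\alpha^*(\theta(\tau))$ does not vanish. Proposition 1 gives a quantity $\Gamma_+$ or $\Gamma_-$, according to the sign of this difference, which is 1-Lipschitz in operator norm and whose positivity decides GC. On the event $\|U^0\|\le C$, the path $Y$ has a modulus of continuity on $[0,\infty]$ that does not depend on $d$. Applying Proposition 1 on a finite net, we find $c_{\mathcal I}>0$ such that w.h.p. $\Gamma_\pm(Y(\tau))\ge c_{\mathcal I}$ throughout $\mathcal I$.

Now apply Theorem 3.1 with tolerance $c_{\mathcal I}/2$. For $ht\in\mathcal I\cap[0,e^{cd}]$, GC holds if $\alpha>\alpha^*(\theta(ht))$ and fails otherwise. Take $\mathcal I=[0,\infty]$ in cases 1 and 3. In case 2 take $[0,\tau_\alpha-\delta]$ and $[\tau_\alpha+\delta,\infty]$, and recall that $h\to0$.

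Finally, Lemma 4.3 gives $\alpha^*(\theta(\tau))-\alpha_n\asymp e^{-2n\zeta(\tau)}=\tau^{-\pi+o(1)}$ as $\tau\to\infty$. Inverting this relation gives the exponent. ∎

**Remark 1.** For fixed $v,\omega,\eta$, the transition time is $0$ when $\alpha>2$. It is asymptotic to $\frac{n\omega\tau_\alpha}{2\eta vM\sqrt\alpha}\sqrt d$ when $\alpha_n<\alpha<2$, and is at least $e^{cd}$ when $\alpha<\alpha_n$. Thus an exponential dependence on the dimension, as in [1], is unavoidable for $1<\alpha<\alpha_n$, although there are enough neurons for GC.

**Remark 2.** In case 3, Theorem 3.1 shows that the error averaged over the first $e^{cd}/h$ iterations is exponentially small. In high dimension the network can therefore become very accurate before the slow phase ends.

## 4. Preliminaries

### 4.1 Decomposition

Write $y=\rho\hat y$ with $|\hat y|=\sqrt d$ and $m/M\le\rho\le1$. The law of $y$ lies between $\Lambda^{-1}$ and $\Lambda$ times the uniform law on its annulus. Under the uniform law, $\rho$ and $\hat y$ are independent. Let $\mathbb E_0$ denote the uniform average over $\hat y$. We have
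$$\mathbb E(1-\rho)\le C/d,\qquad\mathbb E\langle u,\hat y\rangle^4\le C|u|^4,\qquad \mathbb E_0\,\sigma(\langle u,\hat y\rangle)=c_d|u|,$$
where $c_d\to(2\pi)^{-1/2}$. For every 1-Lipschitz $F$ and $s\geq0$,
$$\mathbb P\big(F(\hat y)<\mathbb E_0F-s\big)\le Ce^{-cs^2}.\tag{4}$$

Suppose the columns of $U$ are nonzero. The sets $\{g_r=\kappa\}$ are null by homogeneity, so $\ell$ is differentiable at $U$. Using $\sigma'=(1+\operatorname{sgn})/2$, we split the gradient into translations of the groups and a remainder:
$$-\nabla\ell(U)=\frac12\sum_r\bar y_ra_r^\top+\mathcal E(U),\tag{5}$$
$$\bar y_r=\mathbb E[1_{A_r}y],\qquad \mathcal E(U)=\frac12\sum_r\mathbb E\big[1_{A_r}\,y\,(a_r\odot\operatorname{sgn}(U^\top y))^\top\big].$$
We also define
$$D(U)=\sum_r\mathbb E\big[1_{A_r\setminus(-A_r)}|\langle Ua_r,y\rangle|\big],\qquad g_r^U(U';y)=\sum_ja_{r,j}1_{\langle u_j,y\rangle>0}\langle u_j',y\rangle .$$
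The function $g_r^U$ is the linearization of $g_r$ at $U$.

**Lemma 4.1.** *Let $\min_j|u_j|\ge1/2$. Then:*

1. $\sum_r\langle\bar y_r,Ua_r\rangle=-D(U)$.
2. *$|\nabla_{u_j}\ell|\le Ck^{-1/2}P(U)^{3/4}$, and hence $\|\nabla\ell\|_F\le CP(U)^{3/4}$.*
3. *For every $U'$, we have $\mathbb E|g_r(U';\hat y)-g_r^U(U';\hat y)|\le Ck^{-1/2}\|U'-U\|_F^2$ and*
$$\ell(U')\ge\ell(U)+\langle\nabla\ell(U),U'-U\rangle-Ck^{-1/2}\|U'-U\|_F^2 .$$

*Proof of Lemma 4.1.* We have $\langle Ua_r,y\rangle=g_r(U;y)-g_r(U;-y)$. This function is negative on $A_r\setminus(-A_r)$, and by symmetry its integral over $A_r\cap(-A_r)$ vanishes. This proves 1. Part 2 follows from Hölder's inequality and the fourth moment bound.

For 3, the function $\sigma(\langle u_j',\hat y\rangle)-1_{\langle u_j,\hat y\rangle>0}\langle u_j',\hat y\rangle$ is nonnegative. Its uniform average is
$$c_d\big(|u_j'|-\langle u_j',u_j\rangle/|u_j|\big)\le c_d\,|u_j'-u_j|^2/(2|u_j|).$$
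Summing over $j$ gives the first bound, which also holds with $y$ in place of $\hat y$. Insert it into $\ell(U')\ge\sum_r\mathbb E[1_{A_r}(\kappa-g_r(U';y))]$, with $A_r$ taken at $U$, to get the second. ∎

Let $K_0=2+\sqrt{n\alpha}$ and $K_1=(1+\sqrt n)K_0+2$. Put
$$B_r(U)=\sqrt k\sum_ja_{r,j}\frac{u_ju_j^\top}{|u_j|}.$$
We call $U$ **regular** if $\|U\|\le K_1$, $\min_j|u_j|\ge1/2$, and $\|B_r(U)\|_F^2\ge k$ for all $r$.

**Lemma 4.2.** *There is $\delta_0>0$ such that the following hold w.h.p. First, $\|U^0\|\le K_0$, $\max_j||u_j^0|-1|=o(1)$, and $\sum_ja_{r,j}|u_j^0|\ge-1$ for all $r$. Second, every $U$ with $\|U\|\le K_1$ and $\max_j|u_j-u_j^0|\le\delta_0$ is regular.*

*Proof of Lemma 4.2.* The norm bounds are standard. The sum has mean zero and variance $O(1/d)$.

Let $B_r^0=\sqrt k\,U^0\operatorname{diag}(a_r)U^{0\top}$. Expanding the square gives $\mathbb E\|B_r^0\|_F^2=2k(1+1/d)$. The Gaussian Poincaré inequality bounds the variance of $\|B_r^0\|_F^2$ by $C\,\mathbb E\|U^0\|^6=O(1)$. For $U$ as in the statement, $\|U-U^0\|_F\le\delta_0\sqrt N$ and $||u_j|-1|\le2\delta_0$. Hence $\|B_r(U)-B_r^0\|_F\le C\delta_0\sqrt k$, and it suffices to take $\delta_0$ small. ∎

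### 4.2 The Limiting Equations

**Lemma 4.3.** *The function $\zeta$ is strictly increasing, and $2n\zeta(\tau)\sim\pi\log\tau$ as $\tau\to\infty$. Moreover,*
$$\|e^{-\zeta Q}-(I-\Pi)\|\le e^{-\zeta},\qquad |e^{-\zeta Q}e_1|=\theta,\qquad |e^{-\zeta Q}a_r|^2=4b^2-2+4/\pi .$$

*Proof of Lemma 4.3.* Let $a=\sum_ra_r$. Since $\langle a_r,a_{r'}\rangle=1+1_{r=r'}$, we have $Qa=na$, $|a|^2=n(n-1)$ and $\langle a_r,a\rangle=n$. Also, $Q$ is the identity on the orthogonal complement of $a$ in its range, and $e_1-a/n\in\ker Q$. The three displayed formulas follow.

The quantity $b$ stays between two positive constants, so (2) has a global solution, with $\mu',\zeta'>0$. If $\mu$ were bounded, $\mu'$ would be bounded away from zero. Hence $\mu\to\infty$, and Mills' ratio gives
$$\frac{d\zeta}{d\mu}=\frac{\pi}{2nb}\frac{\Phi'(z)}{\Phi(z)}\sim\frac{\pi\mu}{2nb^2}.$$
So $\zeta\to\infty$, $b$ tends to a limit $b_\infty>0$, and $2n\zeta\sim\pi\mu^2/(2b_\infty^2)$. On the other hand, $d\tau/d\mu=2\pi/(n\Phi(z))$ gives $\log\tau\sim\mu^2/(2b_\infty^2)$. ∎

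### 4.3 Geometric Condition

For $Y\in\mathbb R^{d\times k}$, let
$$\Gamma_-(Y)=\min_{\lambda}|Y\lambda|,\qquad\Gamma_+(Y)=\min_{|u|=1}\max_\lambda\,\langle u,Y\lambda\rangle,$$
where $\lambda$ ranges over the unit vectors in $\mathbb R^k_+$. Both functions are 1-Lipschitz in operator norm. The columns of $Y$ violate GC if $\Gamma_->0$ and satisfy it if $\Gamma_+>0$.

**Proposition 1.** *Fix $\theta\in(0,1]$. Let $R=I-(1-\theta)\mathbf 1\mathbf 1^\top/k$ and $Y=d^{-1/2}GR$, where $G$ is a standard Gaussian $d\times k$ matrix. If $\pm(\alpha-\alpha^*(\theta))>0$, then w.h.p.*
$$\Gamma_\pm(Y)\ge\frac\theta2\Big|\sqrt{\alpha/\alpha^*(\theta)}-1\Big| .$$

*Proof of Proposition 1.* Write $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle\xi,x\rangle$, with $\xi$ standard Gaussian. Gordon's inequality [9] states that, for compact subsets $\mathcal X,\mathcal Y$ of unit spheres and a standard Gaussian matrix $G$ of matching size,
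$$\mathbb E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\langle Gx,y\rangle\ge w(\mathcal Y)-w(\mathcal X).$$

Let $\Omega$ be the set of unit vectors in the cone $R\,\mathbb R_+^k$. We have $R^2=I-(1-\theta^2)\mathbf 1\mathbf 1^\top/k$. The optimality conditions show that the projection of $\xi\in\mathbb R^k$ onto this cone is $R\lambda$, where
$$\lambda=\sigma(R\xi+\hat s\mathbf 1),\qquad \hat s=\frac{1-\theta^2}k\sum_j\lambda_j .$$
This is a fixed point equation for $\hat s$ with contraction constant $1-\theta^2$. By the law of large numbers, $\hat s$ converges in probability to the solution of $s=(1-\theta^2)\psi(s)$. Since $\psi(s)-\psi(-s)=s$, this is the number $s$ in (3). Therefore
$$k^{-1}|R\lambda|^2=k^{-1}\langle R\xi,\lambda\rangle\to\mathbb E[\xi_1\sigma(\xi_1+s)]=\Phi(s).$$
When the projection is nonzero, its length equals $\max_{x\in\Omega}\langle\xi,x\rangle$. By Gaussian concentration, $w(\Omega)/\sqrt d\to\sqrt{\alpha/\alpha^*(\theta)}$.

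Apply Gordon's inequality to the pair $(\Omega,\mathcal S^{d-1})$ for $\Gamma_-$, and to the reversed pair for $\Gamma_+$. The min-max is 1-Lipschitz in $G$, so its fluctuations are $O(1)$. The result follows from $w(\mathcal S^{d-1})\sim\sqrt d$ and $|R\lambda|\ge\theta|\lambda|$. ∎

## 5. Gradient Estimate on Rare Events

To follow the iteration for exponential time, we need to bound $\mathcal E(U)$ in proportion to $P(U)$, with no loss when $P(U)$ is exponentially small.

**Proposition 2.** *There are $\beta_0,C>0$ with the following property. For every $\beta\in(0,\beta_0]$ there is $c_\beta>0$ such that, for all large $d$ and all regular $U$,*
$$\|\mathcal E(U)\|\le C\big(d^{-1/2}P(U)+\beta D(U)\big)+e^{-c_\beta d}.$$

We first work with the standard Gaussian measure $\gamma$ on $\mathbb R^d$. Fix a regular $U$ and an index $r$. Set $\epsilon_j=\sqrt k\,a_{r,j}\in\{0,\pm1\}$, $S=\sum_j\epsilon_ju_j$ and $B=B_r(U)$. Let
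$$f(x)=\sum_j\epsilon_j\sigma(\langle u_j,x\rangle)+q(x),\qquad A=\{f<0\},$$
where $q$ is smooth and even, with $|\nabla q|,\|\nabla^2q\|\le C$. Then $f(x)-f(-x)=\langle S,x\rangle$.

We soften the conditioning on $A$ by using the probability measures $\nu_\beta\propto e^{-\beta\sigma(f)}\gamma$. A **test function** is a function
$$\phi(x)=\langle u,x\rangle+\langle\lambda,\operatorname{sgn}(U^\top x)\rangle,\qquad|u|,|\lambda|\le1 .$$

**Lemma 5.1.** *There are $\beta_0,C>0$ such that, for $0\le\beta\le\beta_0$ and all test functions,*
$$\operatorname{Var}_{\nu_\beta}\phi\le C,\qquad|\mathbb E_{\nu_\beta}\phi|\le C\beta|S| .$$

*Proof of Lemma 5.1.* Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,-1]$ and $\vartheta(t)+\vartheta(-t)=1$. Let $\tilde\sigma(t)=\int_{-\infty}^t\vartheta$. We replace $\sigma$ by $\tilde\sigma$ and $\operatorname{sgn}$ by $2\vartheta-1$ everywhere, and prove bounds independent of $\vartheta$. The lemma follows by dominated convergence as the support of $\vartheta'$ shrinks to $0$.

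Let $\tilde f$ be the smoothed $f$ plus an arbitrary affine function, and assume $\beta\le1$. Put $V=|x|^2/2+\beta\tilde\sigma(\tilde f)$ and $\vartheta_j'=\vartheta'(\langle u_j,x\rangle)\ge0$. Expectations refer to the probability density proportional to $e^{-V}$.

*Step 1: a trace inequality.* We claim that, for bounded smooth $g$ with bounded gradient,
$$\max_j\mathbb E[\vartheta_j'\,g^2]\le C\,\mathbb E[g^2+|\nabla g|^2].\tag{6}$$
Let $j$ attain the maximum, and write $\partial=\langle u_j,\nabla\rangle$. Choose smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ as follows:

- $\chi_1=1$ on $[-1,1]$, $\chi_1=0$ outside $[-2,2]$, and $|\chi_1'|\le2$.
- $\chi_2=0$ below $-2K_1^2$, $\chi_2=1$ above $2K_1^2$, and $0\le\chi_2'\le1/(2K_1^2)$.

Consider the multiplier
$$G=\chi_1(\langle u_j,x\rangle)\big[\vartheta(\langle u_j,x\rangle)-\chi_2(\partial\tilde f)\big],\qquad |G|\le1 .$$
Whenever $|\partial\tilde f|\ge2K_1^2$, we have $G\,\partial\tilde f\le0$. Thus
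$$G\,\partial V=G\langle u_j,x\rangle+\beta\vartheta(\tilde f)\,G\,\partial\tilde f\le2+2K_1^2 .$$
Integration by parts gives
$$\mathbb E[g^2\partial G]=\mathbb E[g^2G\,\partial V]-2\,\mathbb E[Gg\,\partial g]\le C\,\mathbb E[g^2+|\nabla g|^2].$$
Differentiating $G$, we also find
$$\partial G\ge|u_j|^2\vartheta_j'-\frac1{2K_1^2}\sum_i\langle u_i,u_j\rangle^2\vartheta_i'-C .$$
Now $\sum_i\langle u_i,u_j\rangle^2\le K_1^2|u_j|^2$. By the choice of $j$,
$$\mathbb E[g^2\partial G]\ge\tfrac12|u_j|^2\,\mathbb E[\vartheta_j'g^2]-C\,\mathbb Eg^2 .$$
Since $|u_j|\ge1/2$, this proves (6).

*Step 2: the variance.* For $F\in C_c^\infty$, let $\|F\|_*^2=\mathbb E[|\nabla F|^2+\|\nabla^2F\|_F^2]$. Apply (6) to $g=1$ and to each $g=\langle u_j,\nabla F\rangle$. Using $\|U\|\le K_1$, we get
$$\mathbb E\vartheta_j'\le C,\qquad\sum_j\mathbb E[\vartheta_j'\langle u_j,\nabla F\rangle^2]\le C\|F\|_*^2 .\tag{7}$$
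Since $\tilde\sigma$ is convex and $0\le\tilde\sigma'\le1$,
$$\nabla^2V\succeq(1-C\beta)I-\beta\sum_j\vartheta_j'u_ju_j^\top .$$
Let $\mathcal A=\Delta-\langle\nabla V,\nabla\rangle$. For $\beta_0$ small, Bochner's formula and (7) give
$$\mathbb E(\mathcal AF)^2=\mathbb E\|\nabla^2F\|_F^2+\mathbb E\langle\nabla^2V\,\nabla F,\nabla F\rangle\ge\tfrac12\|F\|_*^2 .$$
We have $\nabla\phi=u+2\sum_j\lambda_j\vartheta_j'u_j$. By Cauchy–Schwarz and (7),
$$|\mathbb E[\phi\,\mathcal AF]|=|\mathbb E\langle\nabla\phi,\nabla F\rangle|\le C\|F\|_*\le C\big(\mathbb E(\mathcal AF)^2\big)^{1/2}.$$

The functions $\mathcal AF$ are dense among mean-zero $L^2$ functions. Indeed, a function $g\in L^2$ orthogonal to all of them is smooth by elliptic regularity and solves $\mathcal Ag=0$. Then $\mathbb E|\nabla(\chi g)|^2=\mathbb E[g^2|\nabla\chi|^2]$ for every cutoff $\chi$, so $g$ is constant. We conclude that $\operatorname{Var}\phi\le C$, whatever affine term was added to $f$.

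*Step 3: the mean.* For $0\le t\le1$, take the affine term to be $-\frac{1-t}2\langle S,x\rangle-\varkappa(t)$, and denote the expectation by $\mathbb E_t$. Choose $\varkappa$ to solve
$$\varkappa'(t)=\tfrac12\mathbb E_t\langle S,x\rangle,\qquad\varkappa(1)=0 .$$
A solution exists on $[0,1]$: the right side is continuous in $(t,\varkappa)$, and it is bounded because $\mathbb E_tx=-\beta\mathbb E_t[\vartheta(\tilde f)\nabla\tilde f]$. At $t=0$ the measure is even, so the odd function $\phi$ has mean zero. Step 2, applied to $\phi$ and to $\langle S,x\rangle$, gives
$$\Big|\frac d{dt}\mathbb E_t\phi\Big|=\frac\beta2\Big|\operatorname{Cov}_t\big(\phi,\ \vartheta(\tilde f)\langle S,x-\mathbb E_tx\rangle\big)\Big|\le C\beta|S| .$$
Integrating over $t$ completes the proof. ∎

The next lemma returns from the softened measure to the event $A$.

**Lemma 5.2.** *There are $\beta_0,C>0$ such that for each $\beta\in(0,\beta_0]$ there is $c_\beta>0$ with the following property. If $d$ is large and $\gamma(A)\ge e^{-c_\beta d}$, then every test function satisfies $\operatorname{Var}_\gamma(\phi\mid A)\le C$ and*
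$$\mathbb E_\gamma[1_A\phi^2]\le C\gamma(A)+C\beta\,\mathbb E_\gamma\big[1_{A\setminus(-A)}|\langle S,x\rangle|\big].\tag{8}$$

*Proof of Lemma 5.2.* For an affine vector field $\xi$, integration by parts gives
$$\mathbb E_{\nu_\beta}[\operatorname{div}\xi-\langle x,\xi\rangle]=\beta\,\mathbb E_{\nu_\beta}[1_{A^c}\langle\xi,\nabla f\rangle].\tag{9}$$

*Step 1: $\nu_\beta(A)\ge1/2$.* Let $Z=\langle Bx,\nabla f\rangle$, and note that $\|B\|\le2K_1^2$. For any $\iota>0$, convexity of $\sigma$ gives $Z\ge Z_\iota-C|x|$, where
$$Z_\iota=\frac1\iota\sum_j\big[\sigma(\langle u_j,x\rangle)-\sigma(\langle u_j-\iota\epsilon_jBu_j,x\rangle)\big].$$
Using $|u+u'|\le|u|+\langle u,u'\rangle/|u|+|u'|^2/(2|u|)$, we obtain
$$\sqrt{2\pi}\,\mathbb E_\gamma Z_\iota=\frac1\iota\sum_j\big(|u_j|-|u_j-\iota\epsilon_jBu_j|\big)\ge\|B\|_F^2-C\iota d .$$
By regularity, this is at least $k/2$ for a small constant $\iota$. The function $Z_\iota$ is $C\sqrt d$-Lipschitz.

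Gaussian concentration and Bernstein's inequality now give $c_1>0$ and $c_2=c_2(\beta)>0$ such that
$$Z\ge c_1d\qquad\text{and}\qquad|\operatorname{tr}B-\langle Bx,x\rangle|\le\beta c_1d/4$$
outside a set $\mathcal N$ with $\gamma(\mathcal N)\le Ce^{-c_2d}$. Take $c_\beta=c_2/4$, and apply (9) with $\xi=Bx$. We have $\nu_\beta\le e^{c_\beta d}\gamma$, and both integrands have $L^2(\gamma)$ norm $O(d)$. By Cauchy–Schwarz, $\mathcal N$ contributes $o(1)$. Therefore
$$\beta c_1d\,\nu_\beta(A^c)\le\beta c_1d/4+o(1),$$
which proves the claim.

*Step 2.* If $\gamma(A)\ge1/2$, the lemma follows from Lemma 5.1 at $\beta=0$. Otherwise, by continuity, there is $\beta'\in(0,\beta]$ such that $\nu=\nu_{\beta'}$ has $\nu(A)=1/2$. Since $\nu(\cdot\mid A)=\gamma(\cdot\mid A)$, Lemma 5.1 gives the variance bound, together with
$$\mathbb E_\gamma[\phi^2\mid A]\le C(1+\beta'^2|S|^2),\qquad\big|\mathbb E_\gamma[\phi\mid A]-\mathbb E_\nu\phi\big|\le C.\tag{10}$$

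We may assume $S\ne0$. For the constant field $\xi=S/|S|$,
$$\langle\xi,\nabla f\rangle=\tfrac12|S|+\tfrac12\sum_j\epsilon_j\langle u_j,\xi\rangle\operatorname{sgn}\langle u_j,x\rangle+\langle\xi,\nabla q\rangle .$$
The middle term is a bounded multiple of a test function. After decreasing $\beta_0$, (9) and Lemma 5.1 give
$$-\mathbb E_\nu\langle\xi,x\rangle\ge\beta'\big(\tfrac14|S|-C-C\beta'|S|\big)\ge\tfrac18\beta'|S|-C .$$
By the second bound in (10), either $\beta'|S|\le C$, or
$$-\mathbb E_\gamma[\langle S,x\rangle\mid A]\ge\beta'|S|^2/16 .$$
As in Lemma 4.1, $-\mathbb E_\gamma[1_A\langle S,x\rangle]=\mathbb E_\gamma[1_{A\setminus(-A)}|\langle S,x\rangle|]$. In both cases, the first bound in (10) and $\beta'\le\beta$ yield (8). ∎

*Proof of Proposition 2.* Fix $\rho\in[m/M,1]$ and let $y=\rho\sqrt d\,x/|x|$ with $x\sim\gamma$. The event $y\in A_r$ is the cone
$$\sum_j\epsilon_j\sigma(\langle u_j,x\rangle)<\kappa'|x|,\qquad\kappa'=\kappa\sqrt{k/d}\,/\rho\le C .$$
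Choose a smooth radial $q$ that equals $-\kappa'|x|$ outside the unit ball and has bounded first and second derivatives. Then $A$ agrees with this cone outside the unit ball, whose Gaussian measure is superexponentially small.

Apply (8) to the linear and sign test functions separately, and integrate out $|x|$, which is independent of $y$. After decreasing $c_\beta$, we get for $|u|,|\lambda|\le1$
$$\mathbb E\big[1_{A_r}\big(\langle u,y\rangle^2+\langle\lambda,\operatorname{sgn}(U^\top y)\rangle^2\big)\big]\le C\,\mathbb P(A_r)+C\beta\,\mathbb E\big[1_{A_r\setminus(-A_r)}|\langle S,y\rangle|\big]+e^{-c_\beta d}.$$
The last term also covers the case where $\gamma(A)$ is too small for Lemma 5.2, because the integrand on the left is at most $Cd$.

All integrands are nonnegative. We may therefore average over $\rho$ and pass to the actual law of $y$, losing a factor $\Lambda^2$. Finally, for unit vectors $u$ and $\lambda'$, the $r$-th term of $\langle u,\mathcal E\lambda'\rangle$ is
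$$\frac1{2\sqrt k}\,\mathbb E\big[1_{A_r}\langle u,y\rangle\langle\epsilon\odot\lambda',\operatorname{sgn}(U^\top y)\rangle\big].$$
Bound the product by the sum of squares, use $S=\sqrt k\,Ua_r$, and sum over $r$. ∎

## 6. Convergence Analysis

We first identify the limit on bounded intervals of the rescaled time $ht$.

**Proposition 3.** *For every fixed $\tau_0$, $\ \max_{ht\le\tau_0}\|U^t-U^0e^{-\zeta(ht)Q}\|\to0$ in probability.*

*Proof of Proposition 3.* In this proof constants may depend on $\tau_0$. With $a=\sum_ra_r$, define
$$\Theta(\tau)=e^{-\zeta Q}+\frac{\sqrt{2\pi}}n\,\mu\operatorname{diag}(a).$$
By (2),
$$\Theta'=-\frac{\Phi'(z)}{4b}e^{-\zeta Q}Q+\frac{\Phi(z)}{\sqrt{2\pi}}\operatorname{diag}(a).\tag{11}$$
The matrices $\Theta-I$, $\Theta'$ and $\Theta''$ have bounded Frobenius norms, while $\|\operatorname{diag}(a)\|\to0$. It therefore suffices to show that $\Delta^t=U^t-U^0\Theta(ht)$ tends to zero in Frobenius norm, uniformly for $ht\le\tau_0$.

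The function
$$\bar\ell(U)=\sum_r\mathbb E_y\,\sigma\big(\kappa_0-g_r^{U^0}(U;\hat y)\big)$$
is convex. At $U^0\Theta(\tau)$ it has the subgradient $-\mathcal M(\tau)$, where $\mathcal M=\mathbb E_y[\hat y\,H(U^{0\top}\hat y)^\top]$ and
$$H(X)=\sum_r1_{\Psi_r(X)<\kappa_0}\;a_r\odot1_{X>0},\qquad\Psi_r(X)=\langle a_r\odot1_{X>0},\Theta X\rangle .$$
Note that $|H|\le C$. Steps 1 and 2 will show that
$$\sup_{\tau\le\tau_0}\mathbb E\|\mathcal M(\tau)-U^0\Theta'(\tau)\|_F^2\to0.\tag{12}$$

*Step 1: reduction to the linear part of $H$.* Let $X\sim N(0,I_N)$ and $\mathcal H=\mathbb E[XH(X)^\top]$. Bessel's inequality gives $\|\mathcal H\|_F\le C$. Since $\hat y$ is symmetric, only the odd part of $H$ contributes to $\mathcal M$. This odd part is $\mathcal H^\top X+H_3(X)$, where $H_3$ contains only Hermite degrees at least 3.

Let $\hat y'$ be an independent copy of $\hat y$. Given both, $U^{0\top}\hat y$ and $U^{0\top}\hat y'$ are standard Gaussian vectors with correlation $\varrho=\langle\hat y,\hat y'\rangle/d$. The contribution of $H_3$ to $\mathcal M$ thus has expected squared Frobenius norm at most $Cd\,\mathbb E\varrho^4\le C/d$.

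The linear part contributes $\Sigma U^0\mathcal H$, where $\Sigma=\mathbb E\hat y\hat y^\top$. Since $\Sigma-I$ is traceless,
$$\|\Sigma-I\|_F^2=\mathbb E\langle\hat y,(\Sigma-I)\hat y\rangle\le\Lambda\big(\mathbb E_0\langle\hat y,(\Sigma-I)\hat y\rangle^2\big)^{1/2}\le\sqrt2\Lambda\|\Sigma-I\|_F .$$
Hence $\mathbb E\|(\Sigma-I)U^0\mathcal H\|_F^2=\|\Sigma-I\|_F^2\|\mathcal H\|_F^2/d\le C/d$. Altogether, $\mathbb E\|\mathcal M-U^0\mathcal H\|_F^2\le C/d$.

*Step 2: $\|\mathcal H-\Theta'\|_F\to0$.* Both matrices are invariant under permutations within the groups. So they lie in the span of the $n^2+n$ matrices $e_ie_{i'}^\top$ and $\operatorname{diag}(e_i)$, whose Gram matrix tends to the identity. It is enough to compare inner products with these matrices.

The law of large numbers gives, in $L^2$,
$$\langle e_i,a_r\odot1_{X>0}\rangle\to\tfrac12\langle e_i,a_r\rangle,\qquad\langle e_i\odot a_r,\sigma(X)\rangle\to\frac{\langle e_i,a_r\rangle}{\sqrt{2\pi}} .$$
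The matrix $e^{-\zeta Q}-I$ is a combination of the $e_ie_{i'}^\top$, and $\langle a,a_r\rangle=n$. It follows that
$$\Psi_r=\tfrac12\langle e^{-\zeta Q}a_r,X\rangle+\tfrac12\sum_ja_{r,j}|X_j|+\mu+o_{L^2}(1).$$
By the central limit theorem, $\sum_ja_{r,j}|X_j|$ is asymptotically $N(0,2-4/\pi)$ and independent of the variables $\langle e_i,X\rangle$. By Lemma 4.3, $\Psi_r$ is asymptotically $N(\mu,b^2)$. Therefore
$$\mathbb P(\Psi_r<\kappa_0)\to\Phi(z),\qquad\mathbb E[\langle e_i,X\rangle1_{\Psi_r<\kappa_0}]\to-\frac{\Phi'(z)}{2b}\langle e_i,e^{-\zeta Q}a_r\rangle .$$
Summing over $r$, we obtain
$$\langle e_i,\mathcal He_{i'}\rangle\to-\frac{\Phi'(z)}{4b}\langle e_i,e^{-\zeta Q}Qe_{i'}\rangle,\qquad\langle\mathcal H,\operatorname{diag}(e_i)\rangle\to\frac{\Phi(z)}{\sqrt{2\pi}}\langle e_i,a\rangle .$$
These limits agree with (11). The argument applies along any convergent sequence of times $\tau_d\le\tau_0$, so the convergence is uniform. This proves (12).

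*Step 3: stability.* Work on the event of Lemma 4.2. By Lemma 4.1(2), for $ht\le\tau_0$ every column moves by $O(k^{-1/2})$. So $\|\Delta^t\|_F\le C$ and $|u_j^t|\ge1/2$.

On every Frobenius ball of fixed radius around $U^0$, we have $\ell-\bar\ell\to0$ uniformly. This follows from Lemma 4.1(3), from $\kappa\to\kappa_0$, and from
$$\mathbb E|g_r(U;y)-g_r(U;\hat y)|\le C\sqrt d\,\mathbb E(1-\rho)\to0 .$$
Add the inequality of Lemma 4.1(3) at $U^t$ to the subgradient inequality for $\bar\ell$ at $U^0\Theta(ht)$. The function values cancel up to $o(1)$, leaving
$$\langle\Delta^t,-\nabla\ell(U^t)-\mathcal M(ht)\rangle\le o(1).$$
By (1) and Taylor's formula,
$$\|\Delta^{t+1}\|_F^2\le\|\Delta^t\|_F^2+h\,o(1)+Ch\|\mathcal M(ht)-U^0\Theta'(ht)\|_F+Ch^2 .$$
Sum over $t\le\tau_0/h$, starting from $\Delta^0=0$, and apply (12) with Markov's inequality. ∎

We now prove the approximate conservation law. The component $U(I-\Pi)$ records the centered neurons of each group and the common average of the centroids. The component $U\Pi$ records the differences between the centroids.

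**Proposition 4.** *There is $C>0$ such that for every small $\delta>0$ there is $c>0$ with the following property. W.h.p., for all $t_0\le t\le e^{cd}/h$, the matrix $U^t$ is regular and*
$$\|(U^t-U^0)(I-\Pi)\|\le\delta,\qquad\|U^t\Pi\|_F^2\le\|U^{t_0}\Pi\|_F^2+C\delta,\qquad h\sum_{s<t}P(U^s)\le C\sqrt{\log(2+ht)} .$$

*Proof of Proposition 4.* Work on the event of Lemma 4.2. Write $P_s=P(U^s)$, $D_s=D(U^s)$ and
$$I_t=h\sum_{s<t}P_s,\qquad E_t=h\sum_{s<t}\|\mathcal E(U^s)\| .$$
Since $a_r^\top(I-\Pi)=0$, formula (5) gives $\|(U^t-U^0)(I-\Pi)\|\le E_t$. We prove by induction on $t$ that
$$E_t\le\delta,\qquad\|U^t\Pi\|_F\le\sqrt nK_0+1.\tag{13}$$
These bounds hold at $t=0$. They imply $\|U^t\|\le K_1$. The columns of $\Pi$ have norm at most $k^{-1/2}$, so they also imply $|u_j^t-u_j^0|\le\delta+Ck^{-1/2}$. For $\delta<\delta_0/2$, (13) therefore makes $U^t$ regular. Assume now that (13) holds at all times $s<t$.

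*Step 1: decay of the error.* Let $\mu_r^s=\sum_ja_{r,j}|u_j^s|$ and $\tilde u_j=u_j^s/|u_j^s|$. Since $|u_j^s|\ge1/2$,
$$0\le|u_j^{s+1}|-|u_j^s|+h\langle\tilde u_j,\nabla_{u_j}\ell\rangle\le h^2|\nabla_{u_j}\ell|^2 .$$
For $j\in J_r$ the inner product is nonnegative. Use the lower bound on $J_1$ and the upper bound on $J_r$. With $F(y)=k^{-1}\sum_{j\in J_1}\sigma(\langle\tilde u_j,y\rangle)$, this gives
$$\mu_r^{s+1}-\mu_r^s\ge h\sum_{r'}\mathbb E[1_{A_{r'}}F]-Ch^2k^{-1/2}P_s^{3/2}.$$
The function $F$ is $Ck^{-1/2}$-Lipschitz, and $\mathbb E_0F=c_d$. By (4), $F(y)$ exceeds a positive constant outside an event of exponentially small probability. Thus, for constants $c_3,c_4>0$ and large $d$,
$$\mu_r^{s+1}-\mu_r^s\ge c_3hP_s-he^{-c_4d}.$$
If $c<c_4$, we conclude that $\mu_r^s\ge c_3I_s-2$.

Next, $g_r(U^s;\cdot)$ is $C$-Lipschitz with uniform average $c_d\mu_r^s$, and $A_r\subset\{g_r(U^s;\hat y)<\kappa M/m\}$. Another application of (4) gives
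$$P_s\le Ce^{-c_5I_s^2}\qquad(s<t).$$
The increments of $I_s$ are at most $nh\le1$. Once $c_5I_s^2\ge\log(2+ht)$, each further increment is at most $Ch/(2+ht)$. Therefore
$$I_t\le C\sqrt{\log(2+ht)},\qquad h\sum_{s<t}P_s^{3/2}\le C\sum_{s<t}(I_{s+1}-I_s)e^{-c_5I_s^2/2}\le C.\tag{14}$$

*Step 2: dissipation.* By (5), Lemma 4.1 and the fact that $\Pi$ has rank $n-1$,
$$\|U^{s+1}\Pi\|_F^2\le\|U^s\Pi\|_F^2-hD_s+Ch\|\mathcal E(U^s)\|+Ch^2P_s^{3/2}.$$
Summing and using (14), we get for all $t_0\le t$
$$\|U^t\Pi\|_F^2+h\sum_{t_0\le s<t}D_s\le\|U^{t_0}\Pi\|_F^2+CE_t+Ch.\tag{15}$$

*Step 3: closing the induction.* Sum Proposition 2 over $s<t$. Using (14), and (15) with $t_0=0$, we obtain
$$E_t\le\frac{CI_t}{\sqrt d}+C\beta h\sum_{s<t}D_s+ht\,e^{-c_\beta d}\le C\sqrt c+C\beta(1+E_t)+e^{(c-c_\beta)d}.$$
Here $C$ does not depend on $\beta$, $c$ or $\delta$. Choose first $\beta$ small in terms of $\delta$, and then $c<\min(c_4,c_\beta)$ small. For large $d$ this gives $E_t\le\delta$. Since $\|U^0\Pi\|_F\le\sqrt nK_0$ and $\delta$ is small, (15) gives the second bound in (13).

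This completes the induction. The three assertions follow from (13), (15) and (14). ∎

## 7. Conclusions and Future Work

In the model of Long, Yin and Xin with symmetric high-dimensional data, gradient descent lowers the width needed for the geometric condition from $2d$ to $\alpha_nd$ neurons per class. Between these widths, the length of the slow phase is determined by the two equations (2). Below $\alpha_nd$, the slow phase is at least exponentially long, even though the classification error becomes exponentially small.

We have not proved that GC is eventually reached when $1<\alpha<\alpha_n$, and we have not determined the transition time at $\alpha=\alpha_n$. It would also be useful to remove the symmetry assumption, and to treat initializations so small that the neurons of the other classes shrink substantially before the data are fitted.
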